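# A uniform improvement of multi-weighted FDR control under independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-weighted procedures let the weight of each $p$-value vary with the number of rejections. Roquain and van de Wiel proved that the step-up and step-down versions control the false discovery rate (FDR) under independence once the weights are shrunk. They asked whether this correction could be reduced, and whether the procedures could adapt to the proportion of true nulls. We construct a deterministic extension of either procedure. First, for independent $p$-values that are uniform under the null, any weight matrix and any number $m$ of tests, the extension controls the FDR at the same level and keeps every discovery of the procedure it extends. This also applies to the adaptive procedures of Döhler, Durand and Roquain. Second, we consider a random effects model with a fixed null proportion above the nominal level, regular alternative densities and the corresponding optimal weights. There the extension contains the uncorrected step-up procedure with probability tending to one, and makes order $m$ more true discoveries on average. It is asymptotically at least as powerful as any procedure whose marginal FDR is at most the nominal level.

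## 1 Introduction

### 1.1 Generalities

The false discovery rate is the expected fraction of true null hypotheses among those rejected. For independent $p$-values, the linear step-up procedure of Benjamini and Hochberg [2] keeps it below a prescribed level $\alpha$. This remains true when the $m$ $p$-values are divided by fixed weights summing to $m$ [10], which allows prior information to be used.

The best weights depend on how many hypotheses will be rejected. Roquain and van de Wiel [18] therefore introduced a matrix $\mathbf W=(w_i(r))_{i,r}$, with one weight vector for each rejection number $r$. The associated step-up and step-down procedures are denoted by $\mathbf{LSU}(\mathbf W)$ and $\mathbf{LSD}(\mathbf W)$.

### 1.2 The correction problem

The FDR of $\mathbf{LSU}(\mathbf W)$ can exceed $\alpha$, even under independence. Theorems 3.1 and 3.2 of [18] obtain control by dividing $w_i(r)$ by $1+\alpha w_i(m)$ in the step-up case, and by $1+\alpha rw_i(r)/m$ in the step-down case. Section 8.3 of that paper asks for a smaller correction, and for a version that estimates the proportion $\pi_0$ of true nulls.

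The published version [19] dispenses with the correction, but only asymptotically. Durand [6] adds adaptation to $\pi_0$, again with asymptotic control. The closest finite-sample result is due to Döhler, Durand and Roquain [5], whose bounds keep the correction terms but sum over only $m-r+1$ hypotheses at step $r$. A theorem of Barber and Samworth [1] on compound $p$-values implies that $\mathbf{LSU}(\mathbf W)$ is valid under independence when run at level $\alpha/1.93$.

Other finite-sample methods use side information through masking [14] or cross-weighting [12], or combine one fixed weight vector with an estimate of $\pi_0$ [13, 17]. They carry no guarantee of retaining the discoveries of a multi-weighted procedure.

### 1.3 Contributions of the paper

We start from a corrected procedure and enlarge its rejection set in rounds, using uncorrected thresholds and an estimate of the number of false discoveries. Each round guards against changes in a certain number of $p$-values, and this number decreases from round to round.

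Theorem 3.1 shows that, for independent $p$-values with uniform nulls, the enlarged procedure still has FDR at most $\alpha$. Nothing is assumed about $m$, the alternatives or the size of the weights. The starting point may be either procedure of [18], or any step-wise procedure satisfying the adaptive bound of [5].

Theorem 4.2 measures the gain in a random effects model with fixed $\pi_0\in(\alpha,1)$, known regular alternative densities and optimal weights. The extension then contains $\mathbf{LSU}(\mathbf W)$ with probability tending to one. Without using $\pi_0$, it reaches the asymptotic power of the best rule with marginal FDR $\alpha$.

Section 2 defines the procedures, Section 3 gives the FDR control and Section 4 studies power. A discussion follows in Section 5. The proofs are in Section 6, with two technical lemmas in the appendix.

## 2 Preliminaries

### 2.1 Setting

Fix $\alpha\in(0,1)$. We observe $\mathbf p=(p_1,\dots,p_m)\in[0,1]^m$, and write $\mathcal H_0$ and $\mathcal H_1$ for the sets of true and false nulls. Our assumption is that

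$$\text{the } p_i \text{ are independent, and } p_i \text{ is uniform on } [0,1] \text{ for } i\in\mathcal H_0. \tag{I}$$

A procedure is a measurable map $\mathbf p\mapsto R(\mathbf p)\subset\{1,\dots,m\}$. We put

$$\mathrm{FDR}(R)=\mathbb E\,\frac{|R\cap\mathcal H_0|}{|R|\vee1},\qquad \mathrm{Pow}(R)=\frac1m\,\mathbb E|R\cap\mathcal H_1|.$$

Let $\mathbf p^{i\to x}$ be $\mathbf p$ with its $i$-th coordinate replaced by $x$. Two vectors are *neighbours* if they differ in at most one coordinate. Inequalities and maxima between vectors are coordinatewise.

### 2.2 Multi-weighted step-up and step-down procedures

A threshold collection is a nonnegative array $D(i,r)$, $1\le i,r\le m$, nondecreasing in $r$. Put $L_D(r)=\{i:p_i\le D(i,r)\}$, $L_D(0)=\emptyset$ and $N(r)=|L_D(r)|$.

The step-up procedure $\mathbf{SU}(D)$ rejects $L_D(r)$ for the largest $r$ with $N(r)\ge r$. The step-down procedure $\mathbf{SD}(D)$ uses the largest $r$ such that $N(r')\ge r'$ for all $r'\le r$. In both cases the number of rejections equals this index.

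A weight matrix has nonnegative entries, satisfies $\sum_iw_i(r)=m$ for each $r$, and is such that

$$\Delta(i,r)=\alpha rw_i(r)/m$$

is nondecreasing in $r$. Then $\mathbf{LSU}(\mathbf W)=\mathbf{SU}(\Delta)$. The two corrected procedures of [18] are

$$\mathbf{SU}(D)\ \text{ with }\ D(i,r)=\frac{\Delta(i,r)}{1+\Delta(i,m)},\qquad \mathbf{SD}(D)\ \text{ with }\ D(i,r)=\frac{\Delta(i,r)}{1+\Delta(i,r)}. \tag{1}$$

To treat both directions together, set

$$a_i(r)=D(i,m)\ \text{ (step-up)},\qquad a_i(r)=D(i,r)\ \text{ (step-down)}.$$

**Definition 2.1** *A procedure $R_0=\mathbf{SU}(D)$ or $\mathbf{SD}(D)$, with all $D(i,r)<1$, is* certified *if*

$$\sum_{i\in A}\frac{D(i,r)}{1-a_i(r)}\le\alpha r\qquad\text{for all } r \text{ and all } A \text{ with } |A|\le m-r+1. \tag{2}$$

This is the adaptive condition of [5], written for threshold collections. Both procedures in (1) are certified, since for them $D(i,r)/(1-a_i(r))=\Delta(i,r)$.

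### 2.3 Extended procedures

Fix in advance a certified procedure $R_0$, a number $\lambda\in(0,1)$, a number of rounds $n\ge1$, and *target thresholds*

$$t(1)\le\dots\le t(J)\quad\text{in }[0,\lambda]^m.$$

For a weight matrix, the natural choice is $t_i(r)=\Delta(i,r)\wedge\lambda$. The candidate rejection sets are

$$S(0)=R_0,\qquad S(\tau)=R_0\cup\{i:p_i\le t_i(\tau)\},\quad1\le\tau\le J.$$

We first record how far the index of $R_0$ moves when the counts are shifted. For $j\in\mathbb Z$, let

$$\kappa_j=\begin{cases}\max\{1\le r\le m: N(r)+1+j\ge r\}&\text{(step-up)},\\ \min\{1\le r\le m: N(r)+j<r\}&\text{(step-down)},\end{cases}$$

with $\max\emptyset=1$ and $\min\emptyset=m$.

Next, for $s\in[0,1)$ and $t\in[0,1]^m$, put

$$\xi_i(s)=\frac{\mathbf 1\{p_i>s\}}{1-s},\qquad \widehat V(t)=\sum_{i=1}^mt_i\,\xi_i(\lambda),\qquad\|t\|_\lambda=\frac{\max_it_i}{1-\lambda}.$$

Here $\widehat V(t)$ is a weighted Storey estimate [17, 20] of the number of false discoveries at thresholds $t$. Changing one $p$-value changes it by at most $\|t\|_\lambda$. For the thresholds of $R_0$ we also use

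$$B(r,s)=\sum_{i=1}^mD(i,r)\,\xi_i\big(s\vee a_i(r)\big),\qquad B(r)=\sup_{0\le s\le\lambda}B(r,s).$$

**Definition 2.2** *Let $c\ge0$ be an integer. The data* pass at radius $c$ *if*

$$\max_ia_i(r)\le\lambda\quad\text{and}\quad B(r)+c\,\|D(\cdot,r)\|_\lambda\le\alpha r\qquad\text{for all }\kappa_{-c}\le r\le\kappa_c. \tag{3}$$

*In that case the* cost *of $t$ at radius $c$ is*

$$C_c(t)=\widehat V(t')+c\,\|t'\|_\lambda,\qquad t'=t\vee D(\cdot,\kappa_c).$$

*Otherwise $C_c(t)=+\infty$.*

A round at radius $c$ is the map on $\{0,\dots,J\}$ given by

$$\Phi_c(\tau)=\max\Big(\{\tau\}\cup\big\{1\le\tau'\le J:\ C_c(t(\tau'))\le\alpha(|S(\tau)|+1)\big\}\Big).$$

This map is nondecreasing, and $\Phi_c(\tau)\ge\tau$.

**Algorithm 2.3** (*Extension $\widehat R$ of $R_0$*)

- *Step 1: compute $R_0$ and put $\tau=0$.*
- *Step 2: for $c=2n-1,2n-3,\dots,3,1$, in this order, replace $\tau$ by $\Phi_c(\tau)$.*
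- *Step 3: call the final value $\widehat\tau$ and reject $\widehat R=S(\widehat\tau)$.*

Increasing $n$ can only enlarge $\widehat R$, so one may take $n=m$. The supremum defining $B(r)$ is a value at $\lambda$ or a left limit at a $p$-value. The running time is therefore polynomial in $m$, $n$ and $J$.

## 3 FDR control for extended procedures

The following is our main result.

**Theorem 3.1** *Let $R_0$ be a certified step-up or step-down procedure, and let $\widehat R$ be its extension for any fixed $\lambda$, $n$ and target thresholds. Then $R_0(\mathbf p)\subset\widehat R(\mathbf p)$ for every $\mathbf p$. Under* (I),

$$\mathrm{FDR}(\widehat R)\le\alpha.$$

*In particular, this holds for each of the two procedures* (1)*, for every $m$ and every weight matrix.*

The proof is in Section 6.1. The obstacle to using an estimator is that, in a leave-one-out argument, its value depends on which hypothesis is left out. Different hypotheses may then select different columns of $\mathbf W$, and weights taken from different columns need not sum to $m$.

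The decreasing radii remove this obstacle. A round at radius $2l-1$ on a neighbour of $\mathbf p$ is compared with the rounds at radii $2l$ and $2l-2$ on $\mathbf p$ itself. The relevant leave-one-out runs are thereby trapped between two *consecutive* terms of one sequence. The upper term bounds their thresholds and the lower term bounds their numbers of rejections. The rule leading from one term to the next bounds the ratio.

The added cost is small for moderate weights. If the data pass at radius 1 and $t(r)=\Delta(\cdot,r)\ge D(\cdot,\kappa_1)$, the last round adds to $\widehat V(t(r))$ the fraction $\max_iw_i(r)/(m(1-\lambda))$ of $\alpha r$. For bounded weights and fixed $\lambda$ this is $O(1/m)$, whereas the step-up correction in (1) has relative size about $\alpha w_i(m)$.

**Remark 3.2** In general, a valid procedure cannot contain the uncorrected $\mathbf{LSU}(\mathbf W)$ on every data set. In the example of [18, Appendix B], with two true nulls and $\alpha\le2/3$, that procedure makes a rejection with probability $\alpha+\alpha^2/4$.

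## 4 Power of the extended procedures

### 4.1 A finite-sample guarantee

The next statement is deterministic and applies to any weight matrix. It says that a logarithmic number of rounds crosses any range on which the number of rejections exceeds the cost divided by $\alpha$ by a fixed factor.

**Proposition 4.1** *Let $1\le\ell\le n$, $\pi\in(0,1]$ and $\eta>0$. Let $1\le r_0\le r_1\le J$ be integers with $r_1\le(1+\eta)^{\ell-1}r_0$. Suppose that $\pi r_0\le|R_0|+1$ and*

$$C_{2\ell-1}(t(r))\le\alpha\pi r\quad(r_0\le r\le r_1),\qquad|S(r)|\ge(1+\eta)\pi r\quad(r_0\le r<r_1).$$

*Then $\widehat R\supset S(r_1)$.*

### 4.2 Optimal weights in a random effects model

Fix $\pi_0\in(\alpha,1)$ and put $\pi_1=1-\pi_0$. For each $m$, suppose that the pairs $(\mathbf 1\{i\in\mathcal H_0\},p_i)$ are independent, with $\mathbb P(i\in\mathcal H_0)=\pi_0$. A null $p$-value is uniform. Under the alternative, $p_i$ has c.d.f. $F_i$ and a continuous, strictly decreasing density $f_i$ on $(0,1)$, which may depend on $m$. Assume that

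$$\underline f\le f_i\le\overline f,\qquad\underline f(0^+)=\infty,\qquad\overline f(1^-)=0, \tag{4}$$

for fixed nonincreasing functions $\underline f,\overline f:(0,1)\to(0,\infty)$. One-sided Gaussian tests with means in a compact subset of $(0,\infty)$ satisfy these conditions.

For $x\in(0,1)$, let $\theta_i(x)=f_i^{-1}(y(x))$, where $y(x)$ is chosen so that $m^{-1}\sum_i\theta_i(x)=x$. The optimal weight matrix $\mathbf W^*$ of [18, Sections 4.1 and 6.2] has thresholds

$$\Delta(i,r)=\theta_i(\alpha r/m).$$

We use this formula for all integers $1\le r<m/\alpha$. It involves the $f_i$ but not $\pi_0$.

**Theorem 4.2** *In this model, let $R_0$ be either procedure in* (1)*, built from $\mathbf W^*$. Let $\widehat R$ be its extension with $\lambda=1-m^{-1/4}$, $n=m$ and $t_i(r)=\Delta(i,r)\wedge\lambda$ for $1\le r<m/\alpha$. As $m\to\infty$, the following hold.*

(i) *$\mathbb P\big(\widehat R\supset\mathbf{LSU}(\mathbf W^*)\big)\to1$.*

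(ii) *Let $R'$ be any sequence of procedures such that, for some $\gamma\in(0,\alpha]$,*

$$\mathbb E|R'\cap\mathcal H_0|\le\gamma\,\mathbb E|R'|+o(m). \tag{5}$$

*Then $\liminf_m\{\mathrm{Pow}(\widehat R)-\mathrm{Pow}(R')\}\ge0$, with strict inequality if $\gamma<\alpha$.*

(iii) *The strict inequality holds for $R'=\mathbf{LSU}(\mathbf W')$, for any sequence of weight matrices $\mathbf W'$. It also holds for any sequence of certified procedures whose thresholds at the selected index are, with probability tending to one, at most a constant $\bar\lambda<1$.*

Theorem 3.1, applied conditionally on $\mathcal H_0$, gives $\mathrm{FDR}(\widehat R)\le\alpha$ for every $m\ge2$ in this model. Both procedures in (1) are contained in $\mathbf{LSU}(\mathbf W^*)$, so the extension gains order $m$ expected true discoveries over each of them.

Part (iii) includes matrices with identical columns. Hence, for large $m$, $\widehat R$ satisfies the oracle inequality (23) of [18] in place of $\mathbf{LSU}(\mathbf W^*)$, with no remainder term.

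## 5 Discussions and conclusion

### 5.1 Discussion: origin of the techniques

Several ingredients come from earlier work.

- Inserting the mean-one factor $\xi_i$ in a leave-one-out expression is the device of [3, 5, 9, 18]. A related view through compound e-values is given in [13].
- Bounding the conditional contribution of each hypothesis to the FDR is central to [8].
- Choosing Storey's parameter by a stopping rule goes back to [15].
- Sensitivity bounds indexed by a distance, and testing stability before using a statistic, come from differential privacy [7, 16].
- The power bound behind Theorem 4.2(ii) is the usual Neyman–Pearson argument; see [4].

What we add is the sequence of rounds at decreasing radii, which combines these tools into an exact FDR bound while preserving the initial rejections.

### 5.2 Conclusion

Under (I), each corrected multi-weighted procedure can be enlarged using uncorrected thresholds and an estimate of $\pi_0$, with the same FDR guarantee and no lost discovery. In the model of Section 4.2, the extension recovers the power lost both to the correction and to not knowing $\pi_0$.

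The results have limits. Dependent $p$-values are not covered. The finite-sample inclusion concerns the chosen initial procedure, and we do not claim it for both procedures in (1) at once. Theorem 4.2 requires correctly specified alternatives and a fixed proportion of signals. Its optimality statement refers to the marginal constraint (5); optimizing under the FDR constraint alone is a different problem [11].

## 6 Proofs

### 6.1 Proof of Theorem 3.1

The inclusion holds by construction. For the FDR bound, define

$$U_i(\mathbf p)=\int_0^1\frac{\mathbf 1\{i\in\widehat R(\mathbf p^{i\to x})\}}{|\widehat R(\mathbf p^{i\to x})|\vee1}\,dx,$$

which does not depend on $p_i$. Under (I), $\mathrm{FDR}(\widehat R)=\sum_{i\in\mathcal H_0}\mathbb EU_i$. We construct functions $e_i\ge0$ such that, for every $\mathbf p$,

$$\int_0^1e_i(\mathbf p^{i\to x})\,dx=1\qquad\text{and}\qquad\sum_{i=1}^me_i(\mathbf p)U_i(\mathbf p)\le\alpha. \tag{6}$$

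It then follows that $\mathrm{FDR}(\widehat R)=\sum_{i\in\mathcal H_0}\mathbb E[e_iU_i]\le\alpha$. Below, a superscript indicates the data from which a quantity is computed.

**Step 1: costs at neighbouring data.** If $\mathbf p$ and $\mathbf q$ are neighbours, then

$$C_c^{\mathbf q}(t)\le C_{c+1}^{\mathbf p}(t)\qquad\text{for all }c\ge0\text{ and all }t. \tag{7}$$

Indeed, $|N^{\mathbf q}-N^{\mathbf p}|\le1$, so $\kappa_{j-1}^{\mathbf p}\le\kappa_j^{\mathbf q}\le\kappa_{j+1}^{\mathbf p}$ for every $j$. We may assume that $\mathbf p$ passes at radius $c+1$. Each $r\in[\kappa_{-c}^{\mathbf q},\kappa_c^{\mathbf q}]$ lies in $[\kappa_{-c-1}^{\mathbf p},\kappa_{c+1}^{\mathbf p}]$. For such $r$ we have $\max_ia_i(r)\le\lambda$, and hence

$$B^{\mathbf q}(r)\le B^{\mathbf p}(r)+\|D(\cdot,r)\|_\lambda.$$

So $\mathbf q$ passes at radius $c$. With $t''=t\vee D(\cdot,\kappa_{c+1}^{\mathbf p})$,

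$$C_c^{\mathbf q}(t)\le\widehat V^{\mathbf q}(t'')+c\|t''\|_\lambda\le\widehat V^{\mathbf p}(t'')+(c+1)\|t''\|_\lambda=C_{c+1}^{\mathbf p}(t).$$

Taking $\mathbf q=\mathbf p$ in (7) shows that the cost is nondecreasing in the radius.

**Step 2: construction of the $e_i$.** Write $\kappa=\kappa_0^{\mathbf p}$ and let

$$O=\{s\in[0,\lambda]:B(\kappa,s)>\alpha\kappa\}.$$

Put $\sigma=\inf O$, with $\sigma=\lambda$ if $O$ is empty, and define

$$e_i(\mathbf p)=\xi_i\big(\sigma\vee a_i(\kappa)\big).$$

By Lemma A.1, the set $A(\mathbf p)=\{i:p_i>a_i(\kappa)\}$ has at most $m-\kappa+1$ elements. Thus (2) gives $0\notin O$. The function $B(\kappa,\cdot)$ is lower semicontinuous, so $O$ is open in $[0,\lambda]$. Consequently $\sigma\notin O$, that is,

$$\sum_{i=1}^me_i(\mathbf p)\,D(i,\kappa)\le\alpha\kappa. \tag{8}$$

We now check the first part of (6). Let $\kappa'$ and $\sigma'$ be computed from $\mathbf p'=\mathbf p^{i\to1}$, and put $h=\sigma'\vee a_i(\kappa')<1$. Note that $i\in A(\mathbf p')$. Lemma A.1(c), applied to both $\mathbf p$ and $\mathbf p'$, shows that $i\in A(\mathbf p)$ if and only if $p_i>a_i(\kappa')$, and that then $\kappa=\kappa'$. In particular, $e_i(\mathbf p)=0$ when $p_i\le a_i(\kappa')$.

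Suppose that $p_i>a_i(\kappa')$. Then $B^{\mathbf p}(\kappa,s)\le B^{\mathbf p'}(\kappa,s)$, with equality for $s<p_i$. Hence $\sigma\ge\sigma'$, with equality if $p_i>\sigma'$. In all cases, therefore,

$$e_i(\mathbf p)=\frac{\mathbf 1\{p_i>h\}}{1-h}.$$

Since $h$ does not depend on $p_i$, this integrates to one.

**Step 3: the second part of (6) when $\mathbf p$ fails at radius 0.** By (7), every neighbour $\mathbf q$ of $\mathbf p$ has infinite costs at all radii $c\ge1$. Thus $\widehat R(\mathbf q)=R_0(\mathbf q)$. If $e_i(\mathbf p)>0$, then $i\in A(\mathbf p)$, and Lemma A.1(a,b) gives $U_i\le D(i,\kappa)/\kappa$. We conclude by (8).

**Step 4: the second part of (6) when $\mathbf p$ passes at radius 0.** Now $O$ is empty and $a_i(\kappa)\le\lambda$, so $e_i=\xi_i(\lambda)$ for all $i$. Define a reference sequence, which does not depend on $i$, by

$$\tau_{n+1}=0,\qquad\tau_l=\Phi_{2l}^{\mathbf p}(\tau_{l+1}),\quad l=n,n-1,\dots,0.$$

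Then $\tau_0\ge\tau_1\ge\dots\ge\tau_{n+1}$. With the convention $t(0)=0$, put $t^*=t(\tau_0)\vee D(\cdot,\kappa)$.

Fix $i$ with $p_i>\lambda$. Then $i\in A(\mathbf p)$, and $i$ belongs to none of the sets $S^{\mathbf p}(\tau)$. Let $\mathbf q=\mathbf p^{i\to x}$. The run of the algorithm on $\mathbf q$ is

$$\rho_{n+1}=0,\qquad\rho_l=\Phi_{2l-1}^{\mathbf q}(\rho_{l+1})\quad(l=n,\dots,1),\qquad\widehat R(\mathbf q)=S^{\mathbf q}(\rho_1).$$

*Lower bound on the number of rejections.* By Lemma A.1(a,b), $S^{\mathbf q}(\tau)\supset S^{\mathbf p}(\tau)$ for every $\tau$. With (7), this gives $\Phi_{2l-1}^{\mathbf q}\ge\Phi_{2l}^{\mathbf p}$. The maps are nondecreasing, so $\rho_l\ge\tau_l$ by downward induction. Therefore

$$i\in\widehat R(\mathbf q)\quad\Longrightarrow\quad|\widehat R(\mathbf q)|\ge|S^{\mathbf p}(\tau_1)|+1. \tag{9}$$

*Upper bound on the threshold.* Suppose that $x>t_i^*$. By Lemma A.1(a), $S^{\mathbf q}(\tau)=S^{\mathbf p}(\tau)$ for all $\tau\le\tau_0$. Exchanging $\mathbf p$ and $\mathbf q$ in (7), we get $\Phi_{2l-1}^{\mathbf q}(\tau)\le\Phi_{2l-2}^{\mathbf p}(\tau)$ for these $\tau$. We have $\rho_{n+1}\le\tau_n$. If $\rho_{l+1}\le\tau_l$, then $\rho_{l+1}\le\tau_0$ and

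$$\rho_l\le\Phi_{2l-2}^{\mathbf p}(\rho_{l+1})\le\Phi_{2l-2}^{\mathbf p}(\tau_l)=\tau_{l-1}.$$

So $\rho_1\le\tau_0$, and $i\notin\widehat R(\mathbf q)$. We have shown that

$$i\in\widehat R(\mathbf q)\quad\Longrightarrow\quad x\le t_i^*. \tag{10}$$

*Summation.* If $\tau_0=0$, then $t_i^*=D(i,\kappa)$. By (10) and Lemma A.1(b), $U_i\le D(i,\kappa)/\kappa$, and (8) concludes.

If $\tau_0>0$, then (9) and (10) give

$$\sum_ie_iU_i\le\frac{\widehat V^{\mathbf p}(t^*)}{|S^{\mathbf p}(\tau_1)|+1}=\frac{C_0^{\mathbf p}(t(\tau_0))}{|S^{\mathbf p}(\tau_1)|+1}.$$

Choose $l\in\{0,\dots,n\}$ with $\tau_0=\tau_l>\tau_{l+1}$. By the definition of $\Phi_{2l}^{\mathbf p}$,

$$C_0^{\mathbf p}(t(\tau_0))\le C_{2l}^{\mathbf p}(t(\tau_l))\le\alpha\big(|S^{\mathbf p}(\tau_{l+1})|+1\big)\le\alpha\big(|S^{\mathbf p}(\tau_1)|+1\big).$$

This proves (6), and hence the theorem. ∎

### 6.2 Proof of Proposition 4.1

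The last $\ell$ rounds have radii at most $2\ell-1$, so the assumed bound on the cost holds in each of them. Since $\pi r_0\le|R_0|+1$, we have $\tau\ge r_0$ after the first of these rounds.

Suppose that a later round starts from $\tau\in[r_0,r_1)$, and put $\tau'=\lceil(1+\eta)\tau\rceil\wedge r_1$. The cost of $t(\tau')$ is at most

$$\alpha\pi\tau'\le\alpha\{(1+\eta)\pi\tau+1\}\le\alpha(|S(\tau)|+1),$$

so the round reaches at least $\tau'$. Hence $\widehat\tau\ge\min\{(1+\eta)^{\ell-1}r_0,\,r_1\}=r_1$. ∎

### 6.3 Proof of Theorem 4.2

We write "w.h.p." for "with probability tending to one".

**Step 1: the mean curve.** Put $\Psi_m(x)=m^{-1}\sum_iF_i(\theta_i(x))$, with $\Psi_m(0)=0$ and $\Psi_m(1)=1$. The $F_i$ are concave and have the same slope $y(x)$ at the points $\theta_i(x)$. So $\Psi_m(x)$ is the maximum of $m^{-1}\sum_iF_i(z_i)$ over $z\in[0,1]^m$ with mean $x$. In particular, $\Psi_m$ is concave and nondecreasing.

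Some $\theta_i(x)$ is at most $x$, which gives $y(x)\ge\underline f(x)$. Consequently

$$\Psi_m(x')-\Psi_m(x)\ge\underline f(x')(x'-x),\qquad0\le x<x'<1. \tag{11}$$

Moreover, $\overline f(\theta_i(x))\ge y(x)\ge\underline f(x)$ for all $i$. By (4),

$$\sup_{i,m}\theta_i(x)<1\qquad\text{for each }x<1. \tag{12}$$

It suffices to prove (i) and (ii) along a further subsequence of any given subsequence. By Helly's theorem we may therefore assume that $\Psi_m\to\Psi$ pointwise. The limit is concave and nondecreasing, so it is continuous on $(0,1]$, where the convergence is locally uniform.

Put $G_m(x)=\pi_0x+\pi_1\Psi_m(x)$, and define $G$ from $\Psi$ in the same way. By concavity, $G_m(x)/x$ is nonincreasing. By (11), $G(x)/x\to\infty$ as $x\to0$. Concavity then forces $G(x)/x$ to decrease strictly on $(0,1]$, from $\infty$ to $1$. For $\gamma\in(0,\alpha]$, let $x_\gamma\in(0,1)$ be the solution of

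$$\gamma\,G(x_\gamma)=\pi_0x_\gamma.$$

It is strictly increasing in $\gamma$.

**Step 2: the initial procedure.** We show that there is $\delta\in(0,1)$ such that, with $k=\lfloor\delta m\rfloor$ and for every fixed $c$,

$$\kappa_{-c}\wedge|R_0|\ge k\ \text{ w.h.p.},\qquad(\kappa_c-|R_0|)_+=o_{\mathbb P}(m). \tag{13}$$

Since $\Delta<1$, both collections in (1) satisfy $\Delta/2\le D\le\Delta\wedge\frac12$. By concavity of the $F_i$ and (11),

$$\mathbb EN(r)\ge\tfrac12\pi_1\alpha r\,\underline f(\alpha r/m).$$

Choose $\delta$ with $\pi_1\alpha\underline f(\alpha\delta)\ge8$. Then $\mathbb EN(r)\ge4r$ for $r\le k$, and Chernoff's inequality gives $\mathbb P(N(r)<r+c)\le e^{-r/2}$ for $c\le r\le k$. For each fixed $r$ this probability also tends to zero, because $\mathbb EN(r)\to\infty$. By dominated convergence, w.h.p. $N(r)\ge r+c$ for all $1\le r\le k$. This gives the first part of (13).

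For an integer $h$ with $k<h<m$, put

$$M_h=\max_{h\le r\le m}\{N(r)-r\}\ \text{ (step-up)},\qquad M_h=\min_{k\le r\le h}\{N(r)-r\}\ \text{ (step-down)}.$$

In both cases the event $\{k\le|R_0|<h<\kappa_c\}$ implies $-c-1\le M_h\le-1$. Lemma A.2 applies to $M_h$ with $v\ge\pi_0^2\alpha k/4$. So this event has probability $O(m^{-1/2})$, uniformly in $h$. For $\varepsilon>0$, a union bound over the multiples $h$ of $\lfloor\varepsilon m/2\rfloor$ gives $\mathbb P(\kappa_c-|R_0|>\varepsilon m)\to0$.

**Step 3: the costs.** Consider the variables $|L_\Delta(r)|$, $\widehat V(t(r))$ and $B(r,j/m)$, for integers $j$ with $0\le j/m\le\lambda$. For large $m$, each is a sum of $m$ independent terms in $[0,m^{1/4}]$, and there are $O(m^2)$ of them. By Hoeffding's inequality, w.h.p. they are all within $m^{7/8}$ of their means.

Since $F_i(s)\ge s$, we have $\mathbb E\xi_i(s)\le1$. Also, $B(r,s)\le(1+m^{-3/4})B(r,\lfloor ms\rfloor/m)$ for $s\le\lambda$. Using $D\le\Delta/(1+\Delta)$ and Jensen's inequality, we obtain w.h.p., uniformly in $r\le m$,

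$$B(r)\le\sum_iD(i,r)+o(m)\le\frac{\alpha r}{1+\alpha r/m}+o(m).$$

For $r\ge k$, the right side is below $\alpha r$ by an amount of order $m$. Since $c/(1-\lambda)=o(m)$, (13) shows that the data pass at any fixed radius $c$ w.h.p.

If $r\ge\kappa_c$ and $m$ is large, then $t(r)\ge D(\cdot,\kappa_c)$. Furthermore, $\mathbb E\xi_i(\lambda)\le\pi_0+\pi_1\overline f(\lambda)=\pi_0+o(1)$. Hence, w.h.p.,

$$C_c(t(r))\le\pi_0\alpha r+o(m)\qquad\text{uniformly in }r\ge\kappa_c. \tag{14}$$

**Step 4: how far the rounds go.** Fix $x\in(x_{\pi_0\alpha},x_\alpha)$, so that $\pi_0<\alpha G(x)/x<1$. Choose $\pi\in(\pi_0,1)$ and $\eta>0$ with $(1+\eta)\pi<\alpha G(x)/x$. Then choose $\ell$ with $(1+\eta)^{\ell-1}\delta>1/\alpha$. Put $c=2\ell-1$ and $r_x=\lfloor xm/\alpha\rfloor$.

By (12), $t(r)=\Delta(\cdot,r)$ for $r\le r_x$ and large $m$. So, w.h.p., for all $k\le r\le r_x$,

$$|S(r)|\ge mG_m(\alpha r/m)-o(m)\ge\alpha r\,\frac{G_m(x)}x-o(m)\ge(1+\eta)\pi r.$$

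Apply Proposition 4.1 with $r_0=\kappa_c$ and $r_1=r_0\vee r_x$. Its other hypotheses hold w.h.p.:

- (13) gives $r_0\ge k$ and $\pi r_0\le|R_0|$;
- (14) gives the bound on the costs;
- $r_1\le m/\alpha\le(1+\eta)^{\ell-1}k$ for large $m$.

Hence $\widehat R\supset L_\Delta(r_x)$ w.h.p.

On the other hand, w.h.p., for all $r_x<r\le m$,

$$|L_\Delta(r)|\le\alpha r\,G_m(x)/x+o(m)<r.$$

So $\mathbf{LSU}(\mathbf W^*)\subset L_\Delta(r_x)$ w.h.p., which proves (i).

We also get $\liminf\mathrm{Pow}(\widehat R)\ge\pi_1\Psi(x)$. Letting $x\uparrow x_\alpha$,

$$\liminf\mathrm{Pow}(\widehat R)\ge\pi_1\Psi(x_\alpha). \tag{15}$$

**Step 5: proof of (ii).** Let $z_i=\mathbb P(i\in R'\mid i\in\mathcal H_0)$ and $\bar z=m^{-1}\sum_iz_i$. The other $p$-values are independent of $p_i$ and of the status of hypothesis $i$. The decision on $i$ is thus a randomized test of size $z_i$ based on $p_i$. By the Neyman–Pearson lemma, its power is at most $F_i(z_i)$. Therefore

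$$\mathrm{Pow}(R')\le\pi_1\Psi_m(\bar z),\qquad\mathbb E|R'|\le mG_m(\bar z).$$

Condition (5) gives $\pi_0\bar z\le\gamma G_m(\bar z)+o(1)$, and so $\limsup\bar z\le x_\gamma$. With (15) and (11),

$$\liminf\{\mathrm{Pow}(\widehat R)-\mathrm{Pow}(R')\}\ge\pi_1\{\Psi(x_\alpha)-\Psi(x_\gamma)\}\ge\pi_1\underline f(x_\alpha)(x_\alpha-x_\gamma).$$

This proves (ii).

**Step 6: proof of (iii).** We verify (5) with some $\gamma<\alpha$.

Let $\Delta'$ be the thresholds of $\mathbf W'$. Then $\mathbb E|L_{\Delta'}(r)\cap\mathcal H_0|\le\pi_0\alpha r$ for each $r$. Hoeffding's inequality and a union bound give $|R'\cap\mathcal H_0|\le\pi_0\alpha|R'|+o(m)$ w.h.p. All counts are at most $m$, so (5) holds with $\gamma=\pi_0\alpha$.

Now let $R'$ be certified, with thresholds $D'$, and put

$$Q(r)=\sum_iD'(i,r)\,\xi_i(D'(i,r)).$$

At $r=|R'|\ge1$, only the $m-r$ accepted hypotheses contribute to this sum, so (2) gives $Q(r)\le\alpha r$. Let $b=\int_{\bar\lambda}^1\underline f>0$. For each fixed $r$ with $\max_iD'(i,r)\le\bar\lambda$,

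$$\mathbb EQ(r)\ge(\pi_0+\pi_1b)\sum_iD'(i,r),\qquad\mathbb E|L_{D'}(r)\cap\mathcal H_0|=\pi_0\sum_iD'(i,r).$$

The summands are bounded, so w.h.p. both variables are within $o(m)$ of their means, uniformly over these $r$. Thus (5) holds with $\gamma=\alpha\pi_0/(\pi_0+\pi_1b)<\alpha$. ∎

## Appendix

### A Technical lemmas

The first lemma collects standard leave-one-out properties; compare [18, Appendix A].

**Lemma A.1** *Let $R_0$ be $\mathbf{SU}(D)$ or $\mathbf{SD}(D)$. Put $\kappa=\kappa_0^{\mathbf p}$ and $A(\mathbf p)=\{i:p_i>a_i(\kappa)\}$. Then $|A(\mathbf p)|\le m-\kappa+1$. If $i\in A(\mathbf p)$, then $i\notin R_0(\mathbf p)$, and for $\mathbf q=\mathbf p^{i\to x}$:*

(a) *if $x>D(i,\kappa)$, then $R_0(\mathbf q)=R_0(\mathbf p)$;*

(b) *if $x\le D(i,\kappa)$, then $R_0(\mathbf q)\supset R_0(\mathbf p)$ and $|R_0(\mathbf q)|\ge\kappa$;*

(c) *if $x>a_i(\kappa)$, then $\kappa_0^{\mathbf q}=\kappa$.*

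*Proof.* In both cases $N^{\mathbf p}(\kappa)\ge\kappa-1$, and $A(\mathbf p)$ is disjoint from $L_D(\kappa)$. This gives the bound on $|A(\mathbf p)|$. The index of $R_0(\mathbf p)$ is at most $\kappa$, so $A(\mathbf p)$ is also disjoint from $R_0(\mathbf p)$. Fix $i\in A(\mathbf p)$.

In the step-up case, $N^{\mathbf q}(r)=N^{\mathbf p}(r)+\mathbf 1\{x\le D(i,r)\}$ for all $r$. So the index of $R_0(\mathbf q)$ is at most $\kappa$, and equals $\kappa$ if $x\le D(i,\kappa)$. This gives (b). If $x>D(i,\kappa)$, the sets $L_D(r)$ with $r\le\kappa$ are unchanged, which gives (a). If $x>D(i,m)$, no count changes, which gives (c).

In the step-down case, $A(\mathbf p)\ne\emptyset$ implies that not all hypotheses are rejected. So the index of $R_0(\mathbf p)$ is $\kappa-1$, and $N^{\mathbf p}(\kappa)=\kappa-1$. If $x>D(i,\kappa)$, the sets $L_D(r)$ with $r\le\kappa$ are unchanged, which gives (a) and (c). Otherwise $N^{\mathbf q}(r)\ge r$ for all $r\le\kappa$, which gives (b). ∎

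**Lemma A.2** *Let the $p$-values be independent and let $1\le k\le m$. Let $M=N(k)+Y$, where $Y$ is an integer-valued function of $(N(r)-N(k))_{k\le r\le m}$. Then*

$$\sup_z\mathbb P(M=z)\le(1+2v)^{-1/2},\qquad v=\sum_j\mathbb P\big(p_j\le D(j,k)\big)\,\mathbb P\big(p_j>D(j,m)\big).$$

*Proof.* Write $b_j$ and $b_j'$ for the two probabilities in the $j$-th term of $v$. Condition on the variables $p_j\mathbf 1\{D(j,k)<p_j\le D(j,m)\}$, which determine $Y$. Averaging the modulus of the conditional characteristic function gives

$$|\mathbb Ee^{\mathrm iuM}|\le\prod_j\big(1-b_j-b_j'+|b_je^{\mathrm iu}+b_j'|\big).$$

Since $|b_je^{\mathrm iu}+b_j'|^2=(b_j+b_j')^2-2b_jb_j'(1-\cos u)$ and $b_j+b_j'\le1$, the $j$-th factor is at most $1-b_jb_j'(1-\cos u)$. The product is therefore at most $e^{-v(1-\cos u)}$. By Fourier inversion,

$$\mathbb P(M=z)\le\frac1{2\pi}\int_{-\pi}^{\pi}\frac{du}{1+v(1-\cos u)}=(1+2v)^{-1/2}.\qquad∎$$
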